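# Misspecified But Safe To Optimise: Regret Guarantees For Bradley–Terry Reward Learning Under Any Monotone Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward functions are commonly learnt by fitting a Bradley–Terry model to human comparisons of trajectories. People do not follow this model, but the standard regret guarantees for the method assume that they do. We show that the assumption can be dropped when the trajectories are long relative to their mixing time. Suppose that trajectories with higher return win at least as often, and that the labels have constant correlation with the true difference in return. Then every reward function that fits the labels as well as the best rescaling of the true reward has worst-case regret $O(T\sqrt{CH})$, out of a total return of at most $H$. Here $H$ is the trajectory length, $T$ is the mixing time of the data, and $C$ is its state-action coverage coefficient. The bound holds for arbitrary state spaces, unbounded reward models, and discontinuous choice rules. We give a finite-sample version, and prove that with polynomially many such comparisons no algorithm can improve on it by more than a logarithmic factor. Finally, when the annotators have different reward functions, we show that the same method approximately optimises an explicit weighted sum of them.

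## 1 Introduction

A learnt reward function is only useful if it can be optimised without doing badly according to the true reward function. Skalse et al. (2024) make this precise in terms of *worst-case regret*, and show that their STARC metrics measure it. Their motivation is a question that a metric cannot settle alone: when does a given reward learning algorithm produce a reward function with low worst-case regret?

We study this question for the reward learning step of reinforcement learning from human feedback (RLHF; Christiano et al., 2017). An annotator compares pairs of trajectories, and a reward function is fitted by maximum likelihood. The likelihood is that of the Bradley–Terry model, in which the probability of a choice is the logistic function of the difference in return. Real annotators round, lose attention, favour one position on the screen, and disagree with each other. The model is therefore misspecified, and more data does not remove the resulting bias.

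For short trajectories, no algorithm can overcome this. Consider three outcomes with rewards $0$, $x$, and $1$, and an annotator who always picks the better outcome. The data is the same for $x=0.1$ and $x=0.9$. It thus cannot reveal whether the middle outcome is better than a fair lottery between the other two.

In this paper, we prove that the problem vanishes for long trajectories in mixing environments, with no change to the algorithm. We also determine the rate at which it vanishes, up to a logarithmic factor. The reason is that a Markov reward function can only express scores that are *sums* over time. An annotator may distort the total return in a highly non-linear way, but the best additive approximation to this distortion is close to a multiple of the true return. Rescaling a reward function by a positive constant has no effect on regret.

### 1.1 Related Work

Gleave et al. (2021) and Skalse et al. (2024) bound regret in terms of a distance between reward functions, but do not show that a learning algorithm makes this distance small. Fluri et al. (2025) show that low error on the training distribution does not imply low regret unless the data has good coverage.

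Guarantees for learning from comparisons are given by Zhu et al. (2023), Zhan et al. (2024), Jia et al. (2025), and Ren & Xie (2026). The last two use state-action coverage, as we do. All four assume that the choice model is known, and for the Bradley–Terry model their constants are exponential in the range of the logits. Our bounds have neither limitation, but they do need mixing. Zhang & Ying (2025) and Kallus (2025) allow an unknown link function, and design new policy optimisation methods for that setting. We analyse the standard method, and we do not need the reward to be identifiable or the link to be smooth.

Much of what is known about misspecification is negative. Inverse reinforcement learning is highly sensitive to it (Skalse & Abate, 2024). Misspecified Bradley–Terry learning computes a projection of the true preferences (Pukdee et al., 2026). With diverse annotators, this projection ranks outcomes by Borda count (Siththaranjan et al., 2024), can violate Pareto optimality (Ge et al., 2024), and can lose much of the average utility (Gölz et al., 2025). Our results identify a regime in which these effects are small.

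The closest mathematical antecedent is the fact that regression with the wrong link recovers the right direction when the covariates are Gaussian, or have linear conditional means (Brillinger, 1982; Ruud, 1983; Li & Duan, 1989). This is the idea behind our result. Ai et al. (2014) and Goldstein & Wei (2019) give approximate versions for linear estimators and independent non-Gaussian coordinates. We need a version for the logistic loss, for Markov dependence, and for an infinite-dimensional class whose members may be far from Gaussian. We prove it with Stein's method, using coordinate resampling (Chatterjee, 2008) and a monotonicity argument (Lachièze-Rey & Peccati, 2017; Shao & Zhang, 2019).

### 1.2 Preliminaries

An *environment* consists of standard Borel spaces $\mathcal S$ and $\mathcal A$ of states and actions, a horizon $H$, an initial distribution $\mu_0$, and transition kernels $\tau_0,\dots,\tau_{H-1}$. A *policy* gives a distribution over actions for each state and time. It generates a *trajectory* $\xi=(S_0,A_0,\dots,S_H)$. We fix a *data policy* $\pi_0$, and take probabilities and $L_p$-norms $\|\cdot\|_p$ under it.

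A *reward function* $R'$ is a sequence of functions $R'_t$ such that each $R'_t(S_t,A_t,S_{t+1})$ is integrable. Its *return* is $G_{R'}(\xi)=\sum_{t<H}R'_t(S_t,A_t,S_{t+1})$, and $J_{R'}(\pi)$ is the expected return of $\pi$. A discount can be absorbed into $R'_t$. The *true* reward function $R$ takes values in $[0,1]$. Learnt reward functions need not be bounded.

A *comparison* is a triple $(\xi,\xi',Y)$, where $\xi$ and $\xi'$ are independent trajectories of $\pi_0$. The label $Y$ is $1$ if $\xi$ is chosen, and $-1$ otherwise. An *annotator* is a conditional distribution of $Y$ given $(\xi,\xi')$. We write $\Delta_{R'}=G_{R'}(\xi)-G_{R'}(\xi')$, and assume that $\sigma=\|\Delta_R\|_2$ is positive. The *Bradley–Terry loss* is
$$\mathcal L(R')=\mathbb E\log\big(1+e^{-Y\Delta_{R'}}\big).$$

The letter $K$ denotes a universal constant, whose value may change between occurrences.

## 2 The Learning Problem

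In this section we state our conditions on the annotator, the learner, and the data.

### 2.1 A Formal Definition of Monotone Annotators

The *win rate* of a trajectory $x$ is the probability that it beats a random opponent, when it is shown in a random position:
$$q(x)=\tfrac12\,\mathbb P(Y=1\mid \xi=x)+\tfrac12\,\mathbb P(Y=-1\mid \xi'=x).$$

**Definition 1.** An annotator is *$\eta$-monotone* if there is a non-decreasing $h:\mathbb R\to[0,1]$ such that $|q(\xi)-h(G_R(\xi))|\le\eta$ almost surely. It is *monotone* if this holds with $\eta=0$. Its *informativeness* is $\alpha=\mathbb E[Y\Delta_R]/\sigma\le 1$.

Every annotator is $\eta$-monotone for some $\eta$. Informativeness is needed to exclude annotators who answer at random.

**Definition 2.** A reward function $\hat R$ is an *$\epsilon$-fit* for $R$ if $\mathcal L(\hat R)\le\inf_{c\ge0}\mathcal L(cR)+\epsilon$.

Take any model class that contains the non-negative multiples of $R$, such as the class of all reward functions. Any member that minimises the loss over this class to within $\epsilon$ is an $\epsilon$-fit.

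### 2.2 Examples of Monotone Annotators

An annotator is monotone whenever it chooses $\xi$ with probability $\varphi(G_R(\xi),G_R(\xi'))$, where $\varphi$ is non-decreasing in its first argument and non-increasing in its second. This includes:

1. Logistic or probit noise at any temperature, and noiseless choice.
2. Rounding the returns, or ignoring differences below a threshold.
3. Applying an increasing transformation to each return before comparing them.
4. Random lapses, and bias towards one position.

Mixtures of monotone annotators are also monotone. Moreover, Definition 1 only constrains win rates, so the individual comparisons may be intransitive.

### 2.3 Mixing and Coverage

**Definition 3.** A positive integer $T$ is a *mixing time* of the data if, for all $t\le H-T$, the joint law of $(S_t,S_{t+T})$ is at least half the product of its marginals.

This only concerns $\pi_0$, and it does not require stationarity or reversibility.

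**Definition 4.** A policy is *$C$-covered* if, for each $t$, its law of $(S_t,A_t)$ is at most $C$ times that of $\pi_0$. For $C\geq 1$, the *worst-case regret* of $\hat R$ is
$$\mathrm{Reg}_C(R,\hat R)=\sup\big\{J_R(\pi_1)-J_R(\pi_2)\;:\;\pi_1,\pi_2\text{ are $C$-covered and }J_{\hat R}(\pi_2)\ge J_{\hat R}(\pi_1)\big\}.$$

When all policies are $C$-covered, this is the regret of Skalse et al. (2024), before division by $\max J_R-\min J_R$. Note that coverage only constrains single time steps. A covered policy may therefore produce trajectories that are exponentially unlikely under $\pi_0$, with returns far above any that the annotator has seen.

## 3 Theoretical Results

All proofs are in the appendices. Our main result is that a good fit implies low regret, whether or not the Bradley–Terry model is correct:

**Theorem 1.** *Let the data have mixing time $T$, and let the annotator be $\eta$-monotone with informativeness $\alpha>0$. Then for every $\epsilon$-fit $\hat R$ and every $C\ge1$,*
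$$\mathrm{Reg}_C(R,\hat R)\le\frac{K\sqrt{CH}}{\alpha}\Big(T+\sigma\big(\eta+\sqrt\epsilon\big)\Big).$$
*Moreover, $\sigma\le3\sqrt{TH}$, and so*
$$\frac{\mathrm{Reg}_C(R,\hat R)}{H}\le\frac{K\sqrt C}{\alpha}\Big(\frac{T}{\sqrt H}+\sqrt T\big(\eta+\sqrt\epsilon\big)\Big).$$

The term $T/\sqrt H$ is the entire per-step cost of using the wrong choice model for a monotone annotator. It does not depend on the number of states, on the model class, or on how far the annotator is from Bradley–Terry. The other two terms show that the guarantee degrades continuously under non-monotone bias and imperfect training.

In a fixed finite environment, we obtain a statement about unrestricted policy optimisation:

**Corollary 1.** *Fix finite $\mathcal S$ and $\mathcal A$, and time-independent $\tau$, $R$, and $\pi_0$. Suppose that $\pi_0$ gives every action positive probability, that its state chain is irreducible and aperiodic, and that two stationary policies have different long-run average rewards. Let the annotator choose $\xi$ with probability $\varphi(\Delta_R)$, for any fixed non-constant, non-decreasing $\varphi$. Then, as $H\to\infty$, every $(1/H)$-fit $\hat R$ satisfies*
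$$J_R(\pi_1)-J_R(\pi_2)\le O(H^{-1/2})\cdot\big(\max_\pi J_R(\pi)-\min_\pi J_R(\pi)\big)$$
*for all policies $\pi_1,\pi_2$ with $J_{\hat R}(\pi_2)\ge J_{\hat R}(\pi_1)$.*

Theorem 1 also applies to episodic tasks that do not mix, if the annotator compares *batches* of $k$ independent episodes. With episodes of length $H_0$ and one reset step after each, we have $T=H_0+1$ and $H=kT$. For $\eta=\epsilon=0$, the regret per episode is then at most $KH_0^{3/2}\sqrt{C/k}/\alpha$.

Any generalisation bound can be used to control $\epsilon$ in Theorem 1. For linear classes, we can also analyse the empirical minimiser directly. Let $\mathcal L_n$ be the average loss on $n$ independent comparisons.

**Theorem 2.** *In the setting of Theorem 1, let $\mathcal F$ be a $d$-dimensional linear space of reward functions that contains $R$. Suppose that $\mathbb E\exp\big(\Delta_{R'}^2/(\kappa\|\Delta_{R'}\|_1)^2\big)\le2$ for all $R'\in\mathcal F$ with $\|\Delta_{R'}\|_1>0$. Then, with probability at least $1-p$, every $\hat R\in\mathcal F$ with $\mathcal L_n(\hat R)\le\inf_{\mathcal F}\mathcal L_n+\epsilon$ satisfies*
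$$\mathrm{Reg}_C(R,\hat R)\le\frac{K\sqrt{CH}}{\alpha}\bigg(T+\sigma\Big(\eta+\sqrt\epsilon+\kappa\sqrt{\tfrac{d\log(2n)+\log(1/p)}{n}}\Big)\bigg).$$

No norm constraint or regularisation is needed. We next ask whether a different algorithm could do better with the same data.

**Theorem 3.** *Let $C\ge2$, let $T$ divide $H$, let $T^2C\le H$, and let $n\ge1$. There is an environment with two states and two actions, a data policy, and two reward functions $R^+,R^-$ with values in $[0,1]$, each with a monotone annotator of informativeness at least $1/3$, such that:*

1. *The data has mixing time $T$, and all policies are $C$-covered.*
2. *For any algorithm that outputs a policy $\hat\pi$ from $n$ comparisons, there is an $R\in\{R^+,R^-\}$ under which, with probability at least $3/8$,*
$$\max_\pi J_R(\pi)-J_R(\hat\pi)\ge\frac{T\sqrt{CH}}{16\log(16n)}.$$

In this example, Theorem 2 applies with $d=2$ and $\kappa\le KH$. It therefore gives regret $KT\sqrt{CH}$ once $n$ is a large enough polynomial in $H$. For such $n$, ordinary Bradley–Terry learning is minimax optimal jointly in $T$, $C$, and $H$, up to a factor of order $\log H$. Taking $T^2C=H$ shows that neither mixing nor coverage can be dropped from our assumptions.

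Finally, we consider annotators who want different things. Suppose each pair is labelled by annotator $i\in\{1,\dots,k\}$ with probability $p_i$, independently of the pair. Annotator $i$ has a reward function $R_i$ with values in $[0,1]$, and $\sigma_i=\|\Delta_{R_i}\|_2>0$.

**Theorem 4.** *Let the data have mixing time $T$, and let each annotator $i$ be monotone for $R_i$, with informativeness $\alpha_i>0$. Define*
$$\bar R=\frac{\sum_i (p_i\alpha_i/\sigma_i)R_i}{\sum_i p_i\alpha_i/\sigma_i},\qquad \alpha_0=\Big\|\sum_i p_i\alpha_i\frac{\Delta_{R_i}}{\sigma_i}\Big\|_2,\qquad \alpha=\min(\alpha_0,\alpha_1,\dots,\alpha_k).$$
*If $\alpha>0$, then every $\epsilon$-fit $\hat R$ for $\bar R$ satisfies*
$$\mathrm{Reg}_C(\bar R,\hat R)\le\frac{K\sqrt{CH}}{\alpha}\big(T+\sqrt{TH\epsilon}\big).$$

Here $\alpha_0$ measures how much of the signal survives the disagreement between annotators. The theorem says that RLHF on long trajectories is approximately utilitarian. Each reward is standardised by the spread of its return, and then weighted by how often and how informatively its owner answers. This is a weighted form of the variance normalisation studied by MacAskill et al. (2020). In particular, if $\hat\pi$ maximises $J_{\hat R}$ among the $C$-covered policies, then no such policy improves on $\hat\pi$ for every annotator by more than the stated bound.

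## 4 Discussion

We have shown that Bradley–Terry reward learning does not need an accurate model of human choice in order to produce a reward that is safe to optimise. Given mixing and coverage, it is enough that better trajectories win more often. The remaining per-step regret decays as $H^{-1/2}$, and no method that uses polynomially many of the same comparisons does substantially better.

Several limitations remain. First, a language model whose state is its entire prefix does not mix, and so our results only apply to it through batches. Second, people may find long trajectories harder to judge, which would lower $\alpha$ or raise $\eta$. Whether they do is an empirical question. Third, we have not shown that the dependence on $\alpha$, $\eta$, and $\epsilon$ is optimal. Finally, Theorem 3 concerns independently sampled pairs, and actively chosen comparisons may allow a faster rate.

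## A Main Proofs

This appendix proves Theorem 1, in three parts. The first gives moment bounds for sums along a trajectory. The second shows that a sum which is *uncorrelated* with the true return behaves as if it were *independent* of it. The third uses convexity to show that such a component must be small in any good fit, and then bounds the regret.

The regret and $\sigma$ are both at most $H$, so all our upper bounds are trivial if $T>H$. We therefore assume that $T\le H$.

### A.1 Additive Variables

Consider a Markov chain $X_j=(Q_{j-1},B_j,Q_j)$, $1\le j\le m$, and let $\nu_j$ be the law of $Q_j$. We call it a *block sequence* if $Q_0$ is constant, the law of $X_j$ given the past depends only on $Q_{j-1}$, and
$$\mathrm{Law}(Q_{j-1},Q_j)\ge\tfrac12\,\nu_{j-1}\otimes\nu_j.$$

A trajectory gives a block sequence as follows. Cut it into $\lceil H/T\rceil$ pieces $B_j$ of $T$ transitions each, where the last may be shorter. Let $Q_j=S_{jT}$ at the interior cuts, and let the first and last $Q_j$ be constant. Placing the sequence of $\xi'$ after that of $\xi$ gives a block sequence for the pair.

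The measure $2\,\mathrm{Law}(Q_{j-1},Q_j)-\nu_{j-1}\otimes\nu_j$ is a probability measure with marginals $\nu_{j-1}$ and $\nu_j$. The kernel from $Q_{j-1}$ to $Q_j$ can therefore be written as
$$\tfrac12\nu_j+\tfrac12P_j,\qquad\text{where }\nu_{j-1}P_j=\nu_j. \tag{1}$$

A random variable $F$ is *additive* if $F=\sum_jf_j$, where each *increment* $f_j$ is an integrable function of $X_j$ with $\mathbb E[f_j\mid Q_{j-1}]=0$. The increments are the martingale differences of $F$, and we denote them by the corresponding lower-case letter.

**Lemma 1.** *For any reward function $R'$, both $G_{R'}(\xi)-\mathbb EG_{R'}(\xi)$ and $\Delta_{R'}$ are additive. If $R'$ takes values in $[0,1]$, then their increments are bounded by $3T$, and $\|\Delta_{R'}\|_2\le3\sqrt{TH}$.*

*Proof.* Let $g_j$ be the reward collected in block $j$ of $\xi$, and let $\bar g_j(Q_j)=\mathbb E[\sum_{k>j}g_k\mid Q_j]$. The increments of the centred return are $g_j+\bar g_j(Q_j)-\bar g_{j-1}(Q_{j-1})$.

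If $g_j\in[0,T]$, then (1) shows that the oscillation of $\bar g_{j-1}$ is at most $T$ plus half that of $\bar g_j$. All these oscillations are thus at most $2T$. Given $Q_{j-1}$, each increment is therefore centred and lies in an interval of length $3T$. The pair has at most $4H/T$ increments, each with variance at most $9T^2/4$. ∎

We next split the chain, as in Nummelin (1978). Generate $X_j$ from $Q_{j-1}$ and an independent seed $\Omega_j$, consisting of a fair coin $\omega_j$ and a uniform variable. If $\omega_j=1$, then $Q_j\sim\nu_j$ is a function of $\Omega_j$ alone. Otherwise, $Q_j$ is drawn from $P_j(Q_{j-1},\cdot)$. In both cases, $B_j$ is then drawn from its law given $(Q_{j-1},Q_j)$.

Let $\Omega'$ be an independent copy of $\Omega=(\Omega_j)$. For a function $F$ of $\Omega$, let $F^j$ be its value when $\Omega_j$ is replaced by $\Omega'_j$.

Let $I_j$ be the set of indices $i$ such that no $r$ strictly between $i$ and $j$ has $\omega_r=1$. Note that $i\in I_j$ if and only if $j\in I_i$, and that $I_j$ does not depend on $\omega_j$. Let $I_j^+=\bigcup_{i\in I_j}I_i$ and $L_j=|I_j^+|$. The interval $I_j^+$ ends no later than the second coin equal to $1$ on each side of $j$, and so
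$$\mathbb P(L_j>r)\le Ke^{-r/K}. \tag{2}$$

A function of $(\Omega,\Omega')$ is *local at $j$* if it is unaffected by changes to the pairs $(\Omega_i,\Omega_i')$ with $i\notin I_j$. If $F$ is additive, then $f_j$, $f_j^j$, and
$$F-F^j=\sum_{k\in I_j,\;k\ge j}(f_k-f_k^j)$$
are local at $j$, because a coin equal to $1$ erases all earlier changes.

Finally, for additive $W$, define
$$\|W\|_*=\inf\Big\{\|U\|_2+\sum_j\|v_j\|_1\;:\;W=U+V,\ U\text{ and }V\text{ additive}\Big\}.$$
The second term will account for learnt rewards that are very large on rare transitions.

**Lemma 2.** *Let $\zeta_j$ be square-integrable and local at $j$, and let $\Xi=\sum_j(\zeta_j-\mathbb E\zeta_j)$.*

*(a) For any non-negative functions $g_k$,*
$$\sum_j\mathbb E\Big[L_j^4\sum_{k\in I_j}\big(g_k(X_k)+g_k(X_k^j)\big)\Big]\le K\sum_k\mathbb Eg_k(X_k).$$

*(b) $\|\Xi\|_2^2\le2\sum_j\mathbb E[L_j^2\zeta_j^2]$.*

*(c) If $|\zeta_j|\le bL_j$ for all $j$, then for additive $W$ and $p\in\{1,2\}$,*
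$$\mathbb E\big[|W||\Xi|^p\big]\le K\|W\|_*\big(\|\Xi\|_{2p}+b\big)^p.$$

*Proof.* Let $\mathcal C$ be the $\sigma$-algebra of all coins in $\Omega$ and $\Omega'$. By (1) and induction, each $Q_k$ has law $\nu_k$ given $\mathcal C$. The law of $X_k$ given $\mathcal C$ thus depends only on the fair coin $\omega_k$, and so it is at most twice the unconditional law. The same bound holds for $X_k^j$.

(a) Conditioning on $\mathcal C$ bounds the left-hand side by
$$4\sum_k\mathbb Eg_k(X_k)\sum_j\mathbb E\big[L_j^4\,\mathbf 1\{L_j>|j-k|\}\big].$$
The inner sum is at most $K$, by (2).

(b) Resampling the pair $(\Omega_i,\Omega'_i)$ leaves $I_i$ unchanged, and can only change $\zeta_j$ for $j\in I_i$. The Efron–Stein and Cauchy–Schwarz inequalities give
$$\|\Xi\|_2^2\le2\sum_i\mathbb E\Big(\sum_{j\in I_i}\zeta_j\Big)^2\le2\sum_j\mathbb E\Big[\zeta_j^2\sum_{i\in I_j}|I_i|\Big]\le2\sum_j\mathbb E[L_j^2\zeta_j^2].$$

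(c) Let $W=U+V$. First, $\mathbb E[|U||\Xi|^p]\le\|U\|_2\|\Xi\|_{2p}^p$.

Next, fix $k$, and let $\Xi_k=\Xi-\sum_{j\in I_k^+}\zeta_j$ and $\Lambda_k=\sum_{j\in I_k^+}L_j$. Then $|\Xi-\Xi_k|\le b\Lambda_k$. Since $j\in I_k^+$ implies $L_j>|j-k|$, we get $\|\Lambda_k\|_2\le K$ from (2).

If $j\notin I_k^+$, then $I_j$ and $I_k$ are disjoint. Hence $v_k$ and $\Xi_k$ are independent given $\mathcal C$. Using $\mathbb E[|v_k|\mid\mathcal C]\le2\|v_k\|_1$, we obtain
$$\mathbb E\big[|v_k||\Xi|^p\big]\le2\|v_k\|_1\,\mathbb E(|\Xi_k|+b\Lambda_k)^p\le2\|v_k\|_1\,\mathbb E(|\Xi|+2b\Lambda_k)^p.$$
Now sum over $k$, and take the infimum over decompositions. ∎

The next lemma is a Markov analogue of a known fact about independent sums (Johnson & Schechtman, 1989).

**Lemma 3.** *Every additive $W$ satisfies $\|W\|_*\le K\|W\|_1$. Moreover, if $M$ is additive with increments bounded by $b$, then*
$$|\mathbb E[WM]|\le K\|W\|_1\big(\|M\|_2+b\big). \tag{3}$$

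*Proof.* Let $\chi(x)=\min(x^2,|x|)$. We may assume that $W\ne0$, and rescale it so that $\sum_j\mathbb E\chi(w_j)=1$.

Let $u_j$ and $v_j$ be $w_j\mathbf 1\{|w_j|\le1\}$ and $w_j\mathbf 1\{|w_j|>1\}$, each centred given $Q_{j-1}$. Then $\|U\|_2\le1$ and $\sum_j\|v_j\|_1\le2$, so $\|W\|_*\le3$.

Let $f_j$ be $w_j$ clipped to $[-1,1]$ and then centred given $Q_{j-1}$, and let $F=\sum_jf_j$. We have $|f_j|\le2$, $\sum_j\mathbb Ef_j^2\le1$, and $\mathbb E[WF]=\sum_j\mathbb E\chi(w_j)=1$. Lemma 2(a,b) gives $\mathrm{Var}(\sum_jf_j^2)\le K$, and so Burkholder's inequality gives $\mathbb EF^4\le K\,\mathbb E(\sum_jf_j^2)^2\le K$. By Cauchy–Schwarz and Lemma 2(c),
$$1=\mathbb E[WF]^2\le\|W\|_1\,\mathbb E\big[|W|F^2\big]\le K\|W\|_1.$$
This proves the first claim. For (3), orthogonality of martingale differences gives $|\mathbb E[(U+V)M]|\le\|U\|_2\|M\|_2+b\sum_j\|v_j\|_1$ for every decomposition of $W$. ∎

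### A.2 Decoupling

The following lemma is the main step. It needs no smoothness of $h$, and only a first moment of $W$.

**Lemma 4.** *Let $Z$ and $W$ be additive, with $\|Z\|_2=1$, $|z_j|\le\delta$, $\|W\|_1\le1$, and $\mathbb E[ZW]=0$. Let $N$ be an independent standard normal variable. For every non-decreasing $h:\mathbb R\to[-1,1]$ and every $\lambda\in[0,1]$,*
$$\Big|\mathbb E\int_0^W\big(h(Z+\lambda v)-h(N+\lambda v)\big)\,dv\Big|\le K\delta.$$

*Proof.* The left-hand side is at most $2$, so assume that $\delta\le1$. We have $h=1-\int_{-1}^1\mathbf 1\{h\le y\}\,dy$, and each set $\{h\le y\}$ is empty or an increasing union of half-lines $(-\infty,t]$. It therefore suffices to prove the bound with $\mathbf 1\{\cdot\le t\}$ in place of $h$.

*Step 1: the Stein equation.* Let $\Phi$ be the normal distribution function, and let
$$\psi_t(z)=\frac{\Phi(\min(z,t))\,\big(1-\Phi(\max(z,t))\big)}{\Phi'(z)}.$$
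We use the following facts (Chen et al., 2011, Lemmas 2.2 and 2.3), where $\psi_t'$ is the left derivative:

- $\psi_t'(z)-z\psi_t(z)=\mathbf 1\{z\le t\}-\Phi(t)$.
- $0<\psi_t\le1$ and $|\psi_t'|\le1$.
- $z\psi_t(z)$ is increasing in $z$, and has absolute value at most $1$.

Moreover, $\psi_t(z)$ is $1$-Lipschitz in $t$. Indeed, for $t<z$ its derivative in $t$ is $\Phi'(t)(1-\Phi(z))/\Phi'(z)$. If $z\le0$, this is at most $1$ because $\Phi'(t)\le\Phi'(z)$. If $z>0$, it is at most $1/2$ because $(1-\Phi(z))/\Phi'(z)\le\sqrt{\pi/2}$. The case $t>z$ is symmetric.

Let $\Psi(z,w)=\int_0^w\psi_{t-\lambda v}(z)\,dv$. Its partial derivatives are
$$\Psi_1(z,w)=\int_0^w\psi'_{t-\lambda v}(z)\,dv,\qquad \Psi_2(z,w)=\psi_{t-\lambda w}(z).$$
The quantity that we must bound is $|\mathbb E[\Psi_1(Z,W)-Z\Psi(Z,W)]|$. Note that $|\Psi_1|\le|w|$, that $0<\Psi_2\le1$, and that $\Psi_2$ is $1$-Lipschitz in each argument. Also define
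$$\Gamma(z,w)=\mathrm{sgn}(w)\int_0^w\big(z\psi_{t-\lambda v}(z)+\mathbf 1\{z>t-\lambda v\}\big)\,dv.$$
This function is non-decreasing in $z$ and $2$-Lipschitz in $w$, with $|\Gamma|\le2|w|$. By the Stein equation,
$$|\Psi_1(z,w)-\Psi_1(z',w)|\le|\Gamma(z,w)-\Gamma(z',w)|.$$

*Step 2: resampling.* Let $e_j=(z_j-z_j^j)/2$, $D_j=Z-Z^j$, and $D_j'=W-W^j$. Swapping $\Omega_j$ with $\Omega'_j$ preserves the joint law, and $\mathbb E[z_j^j\mid\Omega]=0$. Hence every integrable function $F$ of $\Omega$ satisfies
$$\mathbb E[ZF]=\sum_j\mathbb E\big[e_j(F-F^j)\big]. \tag{4}$$
In particular, $\sum_j\mathbb E[e_jD_j]=1$ and $\sum_j\mathbb E[e_jD_j']=0$. The swap also gives $\mathbb E[|e_j|D_j]=0$.

Write
$$\Psi(Z,W)-\Psi(Z^j,W^j)=D_j\Psi_1(Z,W)+D_j'\Psi_2(Z,W)+r_j.$$
Changing first $Z$ and then $W$, and using Step 1, we get
$$\begin{aligned}|r_j|&\le D_j\big(\Gamma(Z,W)-\Gamma(Z^j,W)\big)+|D_jD'_j|+\chi(D_j')\\&\le D_j\big(\Gamma(Z,W)-\Gamma(Z^j,W^j)\big)+3|D_jD'_j|+\chi(D_j').\end{aligned}$$
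The first term needs no absolute value, since $\Gamma$ is monotone in $z$. We can therefore use the swap once more:
$$\mathbb E\big[|e_j|D_j\big(\Gamma(Z,W)-\Gamma(Z^j,W^j)\big)\big]=2\,\mathbb E\big[|e_j|D_j\Gamma(Z,W)\big].$$
Applying (4) to $\Psi(Z,W)$, and using $|e_j|\le\delta$, we obtain
$$\begin{aligned}|\mathbb E[\Psi_1-Z\Psi]|\le\;&\mathbb E\Big[|W|\,\Big|1-\sum_je_jD_j\Big|\Big]+4\,\mathbb E\Big[|W|\,\Big|\sum_j|e_j|D_j\Big|\Big]\\&+\mathbb E\Big|\sum_je_jD_j'\Big|+3\sum_j\mathbb E|e_jD_jD_j'|+\delta\sum_j\mathbb E\chi(D_j').\end{aligned}\tag{5}$$

*Step 3: the five terms.* By Lemma 3, we can write $W=U+V$ with $\|U\|_2+\sum_j\|v_j\|_1\le K$. Then $D_j'=a_j+b_j$, where $a_j=U-U^j$ and $b_j=V-V^j$. We have $|D_j|\le2\delta L_j$ and $a_j^2\le2L_j\sum_{k\in I_j}(u_k^2+(u_k^j)^2)$. Lemma 2(a) thus gives
$$\sum_j\mathbb E[L_j^4e_j^2]\le K,\qquad\sum_j\mathbb E[L_j^2a_j^2]\le K,\qquad\sum_j\mathbb E[L_j|b_j|]\le K. \tag{6}$$

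For the first two terms of (5), take $\zeta_j=e_jD_j$ or $\zeta_j=|e_j|D_j$. Then $|\zeta_j|\le2\delta L_j$, and $\|\Xi\|_2\le K\delta$ by Lemma 2(b) and (6). Lemma 2(c) bounds both terms by $K\delta$.

The sum in the third term has mean zero. By Lemma 2(b) and (6), this term is at most
$$\mathrm{Var}\Big(\sum_je_ja_j\Big)^{1/2}+2\sum_j\mathbb E|e_jb_j|\le K\delta.$$

The fourth term is at most $6\delta\sum_j\mathbb E[L_j|e_ja_j|]+6\delta^2\sum_j\mathbb E[L_j|b_j|]$. This is at most $K\delta$, by Cauchy–Schwarz and (6).

The fifth term is at most $K\delta$ by (6), since $\chi(a+b)\le4a^2+2|b|$. ∎

### A.3 From Loss to Regret

From now on, let $Z=\Delta_R/\sigma$ and $\delta=3T/\sigma$. By Lemma 1, $Z$ is additive with increments bounded by $\delta$. We first show that, when tested against reward functions, the label is close to $\alpha Z$.

**Lemma 5.** *If the annotator is $\eta$-monotone with informativeness $\alpha$, then every $F=\Delta_{R'}$ satisfies*
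$$\big|\mathbb E[YF]-\alpha\,\mathbb E[ZF]\big|\le K(\delta+\eta)\|F\|_1.$$

*Proof.* Let $W=F-\mathbb E[ZF]Z$, so that the left-hand side is $|\mathbb E[YW]|$. By (3), $\|W\|_1\le K(1+\delta)\|F\|_1$.

We have $W=W_0(\xi)-W_0(\xi')$, where $W_0$ is the centred return of a reward function. Jensen's inequality gives $\|W_0\|_1\le\|W\|_1$. Since $\mathbb E[ZW]=0$, the variable $W_0(\xi)$ is uncorrelated with $G_R(\xi)$. By the definition of the win rate, $\mathbb E[YW]=4\,\mathbb E[q(\xi)W_0(\xi)]$.

Apply Lemma 4 with $\lambda=0$ to the single trajectory $\xi$, whose standardised return has increments bounded by $\sqrt2\delta$. As $\mathbb EW_0=0$, this gives $|\mathbb E[h(G_R)W_0]|\le K\delta\|W_0\|_1$ for the function $h$ in Definition 1. Since also $|Y|=1$, we get
$$|\mathbb E[YW]|\le\min\big(1,K(\delta+\eta)\big)\|W\|_1.$$
The claim follows from the bound on $\|W\|_1$. ∎

The next lemma is a form of the performance difference identity (Kakade & Langford, 2002). It uses the same value shaping as the VAL canonicalisation of Skalse et al. (2024).

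**Lemma 6.** *For any $C$-covered policies $\pi_1,\pi_2$, there is an additive $M$ with $\|M\|_2\le2\sqrt{CH}$ and increments bounded by $2TC$, such that for every reward function $R'$,*
$$J_{R'}(\pi_1)-J_{R'}(\pi_2)=\mathbb E[\Delta_{R'}M].$$
*In particular, $\mathrm{Reg}_C(R,\hat R)\le2\sigma\sqrt{CH}$ for every $\hat R$.*

*Proof.* For a $C$-covered policy $\pi$, let $\rho_t\in[0,C]$ be the density of its law of $(S_t,A_t)$ relative to that of $\pi_0$. Let
$$M_\pi=\sum_{t<H}\big(\rho_t-\mathbb E[\rho_t\mid S_t]\big),$$
evaluated on $\xi$. The summands are martingale differences. Each is bounded by $C$, and has variance at most $\mathbb E\rho_t^2\le C$.

Let $V_t$ be the value function of $\pi_0$ under $R'$, with $V_H=0$, and let $c_t=R'_t+V_{t+1}(S_{t+1})-V_t(S_t)$. The $c_t$ are martingale differences under $\pi_0$, and $G_{R'}=V_0(S_0)+\sum_tc_t$. Hence
$$J_{R'}(\pi)-J_{R'}(\pi_0)=\sum_t\mathbb E[\rho_tc_t]=\mathbb E[G_{R'}(\xi)M_\pi]=\mathbb E[\Delta_{R'}M_\pi].$$
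Now take $M=M_{\pi_1}-M_{\pi_2}$. ∎

Let $\ell(x)=\log(2\cosh x)$. If $F=\Delta_{R'}/2$, then $\mathcal L(R')=\mathbb E[\ell(F)-YF]$. We state the last lemma for a general perturbation of this loss, so that it also covers Theorems 2 and 4.

**Lemma 7.** *Let $\mathcal V$ be a linear space of variables $\Delta_{R'}$ that contains $Z$, and let $\alpha\in(0,1]$. Let $\mathcal E:\mathcal V\to\mathbb R$ be convex, and suppose that*
$$F\mapsto\mathcal E(F)-\mathbb E\ell(F)+\alpha\,\mathbb E[ZF]$$
*is $\beta$-Lipschitz in $\|\cdot\|_1$. If $\hat F=\Delta_{\hat R}/2\in\mathcal V$ satisfies $\mathcal E(\hat F)\le\inf_{c\ge0}\mathcal E(cZ)+\epsilon$, then*
$$\mathrm{Reg}_C(R,\hat R)\le\frac{K\sqrt{CH}}{\alpha}\big(T+\sigma\beta+\sigma\sqrt\epsilon\big).$$

*Proof.* Let $r=\delta+\beta+\sqrt\epsilon$. We must bound the regret by $K\sigma\sqrt{CH}\,r/\alpha$. By Lemma 6, we may assume that $r/\alpha$ is below any given universal constant. Since the regret is at most $H$ and $\sigma r\ge T$, we may also assume that $T^2C\le H$. Below, $W$ and $W'$ denote elements of $\mathcal V$ that are uncorrelated with $Z$.

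*Step 1: curvature.* We claim that there is a universal $K_1\ge1$ such that, if $c>0$ and $\theta=\|W\|_1\le c$, then
$$\mathcal E(cZ+W)-\mathcal E(cZ)\ge\frac{\theta^2}{K_1\max(c,1)}-K_1r\theta. \tag{7}$$
Assume that $\theta>0$, and note that
$$\ell(cz+\theta w)-\ell(cz)=\theta\int_0^w\tanh\big(c(z+(\theta/c)v)\big)\,dv.$$
Apply Lemma 4 to $W/\theta$, with $h(x)=\tanh(cx)$ and $\lambda=\theta/c$. Together with the Lipschitz condition, this shows that the left-hand side of (7) is at least $\mathbb Eg(W)-(K\delta+\beta)\theta$, where
$$g(w)=\mathbb E\ell(cN+w)-\mathbb E\ell(cN).$$
The function $g$ is even and convex, with $g(0)=g'(0)=0$. For $|w|\le c$,
$$g''(w)\ge\mathrm{sech}^2(1)\,\mathbb P(|cN+w|\le1)\ge\frac{2\,\mathrm{sech}^2(1)\,\Phi'(2)}{\max(c,1)}.$$
Jensen's inequality gives $\mathbb Eg(W)=\mathbb Eg(|W|)\ge g(\theta)$, which proves (7).

*Step 2: the uncorrelated part is small.* Suppose that $c\ge\alpha/2$ and $\mathcal E(cZ+W)\le\mathcal E(cZ)+\epsilon$. We claim that
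$$\|W\|_1<\theta_c:=2K_1^2\,r\max(c,1)\le4K_1^2\,cr/\alpha.$$
Note that $\theta_c\le c$, since $r/\alpha$ is small. If the claim failed, we could shrink $W$ to have norm $\theta_c$, and by convexity the hypothesis would still hold. But at $\theta=\theta_c$, the right-hand side of (7) is $2K_1^3r^2\max(c,1)>\epsilon$.

*Step 3: the correlated part is large.* Write $\hat F=cZ+W$, where $c=\mathbb E[Z\hat F]$. We claim that $c>\alpha/2$.

For $x\ge0$, the derivative of $\mathbb E\ell(xZ)-\alpha x$ is $\mathbb E[Z\tanh(xZ)]-\alpha\le x-\alpha$. Therefore,
$$\mathcal E(\alpha Z/2)-\mathcal E(\alpha Z)\ge\alpha^2/8-\beta\alpha/2\ge\alpha^2/16.$$
If $c\le\alpha/2$, then the segment from $\hat F$ to $\alpha Z$ contains a point $F'=\alpha Z/2+W'$. By convexity,
$$\mathcal E(F')\le\mathcal E(\alpha Z)+\epsilon\le\mathcal E(\alpha Z/2)-\alpha^2/16+\epsilon.$$
Step 2 gives $\|W'\|_1\le2K_1^2r$, and (7) then gives $\mathcal E(F')\ge\mathcal E(\alpha Z/2)-2K_1^3r^2$. Thus $\alpha^2/16\le(2K_1^3+1)r^2$, which is false when $r/\alpha$ is small.

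*Step 4: regret.* By Steps 2 and 3, $\hat F=cZ+W$ with $c>0$ and $\|W\|_1\le Kcr/\alpha$. Let $\pi_1,\pi_2$ be $C$-covered with $J_{\hat R}(\pi_2)\ge J_{\hat R}(\pi_1)$, and take $M$ from Lemma 6. Then $\mathbb E[\hat FM]\le0$, and so (3) gives
$$J_R(\pi_1)-J_R(\pi_2)=\sigma\,\mathbb E[ZM]\le\frac\sigma c\,|\mathbb E[WM]|\le\frac{K\sigma r}{\alpha}\big(\sqrt{CH}+TC\big).$$
Finally, $TC\le\sqrt{CH}$, because $T^2C\le H$. ∎

**Proof of Theorem 1.** Let $\mathcal V$ contain all variables $\Delta_{R'}$, and let $\mathcal E(F)=\mathbb E[\ell(F)-YF]$. By Lemma 5, we can apply Lemma 7 with $\beta=K(\delta+\eta)$. Since $\sigma\delta=3T$, this gives the regret bound. The bound on $\sigma$ is part of Lemma 1. ∎

## B Other Proofs

### B.1 Finite Environments

**Proof of Corollary 1.** Let $P$ be the state kernel of $\pi_0$, with stationary law $\nu$. Choose $T$ such that $P^t(s,s')/\nu(s')\in[2/3,4/3]$ for all $s,s'$ and all $t\ge T$. Then $T$ is a mixing time for every $H$.

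Any state-action pair that some policy reaches at time $t$ is also reached by $\pi_0$ at time $t$, with a probability that is bounded below uniformly in $t$. Hence all policies are $C$-covered, for a $C$ that does not depend on $H$.

The assumption on average rewards gives $\max J_R-\min J_R=\Omega(H)$. Lemma 6 then gives $\sigma=\Omega(\sqrt H)$. Applying (3) with $W=M=Z$, we get $\|Z\|_1\ge1/K$ for large $H$.

Fix $x>0$ such that $\varphi(x)>\varphi(-x)$. Since $Z$ is symmetric,
$$\alpha=\mathbb E\big[|Z|\big(\varphi(\sigma|Z|)-\varphi(-\sigma|Z|)\big)\big]\ge\big(\varphi(x)-\varphi(-x)\big)\big(\|Z\|_1-x/\sigma\big).$$
Thus $\alpha$ is bounded away from zero for large $H$, and Theorem 1 gives regret $O(\sqrt H)$. ∎

### B.2 Finite Samples

**Proof of Theorem 2.** Let $D=d\log(2n)+\log(1/p)$. Jensen's inequality gives $\kappa\ge1$, so if $D>n$ then the claim follows from Lemma 6. Assume that $D\le n$.

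Let $\mathcal V=\{\Delta_{R'}:R'\in\mathcal F\}$. We may identify variables that agree almost surely, since $\mathcal V$ is finite-dimensional. Let $\mathbb E_n$ denote the sample average, and let $\mathcal E(F)=\mathbb E_n[\ell(F)-YF]$.

Let $\mathcal B$ consist of the event $\{Y=-1\}$ and all events $\{F\le t\}$ with $F\in\mathcal V$ and $t\in\mathbb R$. The latter have VC dimension at most $d+1$. By Sauer's lemma, $\mathcal B$ picks out at most $2(n+1)^{d+1}$ subsets of the sample. Define a seminorm on $\mathcal V$ by
$$s(W)=\sup_{B\in\mathcal B}\big|(\mathbb E_n-\mathbb E)[W\mathbf 1_B]\big|.$$

The derivative of $(\mathbb E_n-\mathbb E)[\ell(F)-YF]$ in direction $W$ is $(\mathbb E_n-\mathbb E)[(\tanh F-Y)W]$. Its absolute value is at most $4s(W)$, because
$$\tanh F-Y=2\cdot\mathbf 1\{Y=-1\}-\int_{-1}^1\mathbf 1\{\tanh F\le y\}\,dy.$$

Fix $W$ with $\|W\|_1=1$, and let $\lambda=\kappa^{-1}\sqrt{D/(2n)}$. Symmetrisation, a union bound over the subsets, and $\cosh x\le e^{x^2/2}$ give
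$$\mathbb E\,e^{\lambda ns(W)}\le4(n+1)^{d+1}\big(\mathbb E\,e^{2\lambda^2W^2}\big)^n\le4(n+1)^{d+1}e^D.$$
The last step uses Jensen's inequality and $2\lambda^2\kappa^2=D/n\le1$.

The unit sphere of $(\mathcal V,\|\cdot\|_1)$ has a $1/2$-net with at most $5^d$ points. By Markov's inequality and a union bound, with probability at least $1-p$ we have $s\le K\kappa\sqrt{D/n}$ on this net. Since $s$ is a seminorm, twice this bound holds on the whole sphere.

Together with Lemma 5, this lets us apply Lemma 7 with $\beta=K(\delta+\eta+\kappa\sqrt{D/n})$. ∎

### B.3 The Lower Bound

**Proof of Theorem 3.** Let $\mathcal S=\mathcal A=\{0,1\}$. The state is drawn uniformly at each time that is a multiple of $T$, and is otherwise unchanged, whatever the actions. Let $\pi_0$ take action $1$ with probability $1/C$. Then $S_t$ and $S_{t+T}$ are independent, and every policy is $C$-covered.

Let $v=H/C\ge T^2$, $\lambda=\log(16n)$, and $\zeta=T/(8\lambda\sqrt v)\le1/4$. Define
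$$R^\pm(s,a,s')=\tfrac14+\tfrac s2\pm\zeta\big(a-\tfrac1C\big).$$
The return is $H/4+TB/2\pm\zeta\Xi$. Here $B$ is binomial with $m=H/T$ fair trials, and $\Xi=\sum_t(A_t-1/C)$ is independent of $B$.

The annotator rounds both returns to the nearest point of $H/4+(T/2)\mathbb Z$, rounding midpoints down. It then chooses the larger value, and breaks ties with a fair coin. This annotator is monotone.

Call a trajectory *typical* if $\zeta|\Xi|<T/4$, that is, if $|\Xi|<2\lambda\sqrt v$. By Bernstein's inequality, a trajectory is atypical with probability at most
$$2\exp\Big(-\frac{4\lambda^2v}{2v+4\lambda\sqrt v/3}\Big)\le2e^{-\lambda}=\frac1{8n}.$$
A typical trajectory has rounded return $H/4+TB/2$ under both rewards. We can therefore couple the two data sets, and the two runs of the algorithm, so that they coincide with probability at least $3/4$.

For any policy, the suboptimalities under $R^+$ and $R^-$ sum to $\zeta H$. Hence, under one of the two rewards, with probability at least $3/8$ the output has suboptimality at least
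$$\frac{\zeta H}{2}=\frac{T\sqrt{CH}}{16\log(16n)}.$$

It remains to check informativeness. We always have $\mathbb E[Y\mid\xi,\xi']\,\Delta_R\ge0$. The event that both trajectories are typical has probability at least $3/4$, and is independent of $(B,B')$. On this event, $\mathbb E[Y\mid\xi,\xi']=\mathrm{sgn}(B-B')$. Khintchine's inequality gives $\mathbb E|B-B'|\ge\sqrt m/2$, and so
$$\mathbb E[Y\Delta_R]\ge\frac34\cdot\frac T2\cdot\frac{\sqrt m}{2}.$$
Since $\sigma^2\le T^2m/8+2\zeta^2v\le T^2m/4$, we get $\alpha\ge3/8$. ∎

We also used that the span of $R^+$ and $R^-$ has $\kappa\le KH$. Each of its members has $\Delta=x(B-B')+y(\Xi-\Xi')$ for some $x,y$. Thus $|\Delta|\le(|x|+|y|)H$, while Jensen's inequality gives
$$\|\Delta\|_1\ge\max\big(|x|\,\|B-B'\|_1,\;|y|\,\|\Xi-\Xi'\|_1\big)\ge\max(|x|,|y|)/K.$$

### B.4 Diverse Annotators

**Proof of Theorem 4.** Let $w=\sum_ip_i\alpha_i/\sigma_i$ and $\bar\sigma=\|\Delta_{\bar R}\|_2$. Then $\alpha_0=w\bar\sigma\in(0,1]$. With $\bar Z=\Delta_{\bar R}/\bar\sigma$, we have $\sum_ip_i\alpha_i\Delta_{R_i}/\sigma_i=\alpha_0\bar Z$.

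Averaging Lemma 5 over the annotators shows that every $F=\Delta_{R'}$ satisfies
$$\big|\mathbb E[YF]-\alpha_0\,\mathbb E[\bar ZF]\big|\le\beta\|F\|_1,\qquad\beta=KT\sum_i\frac{p_i}{\sigma_i}\le\frac{KTw}{\alpha}.$$
Since $\bar R$ takes values in $[0,1]$, Lemma 7 applies to $\bar R$, with $\alpha_0$ in place of $\alpha$. The claim follows, because $\bar\sigma\beta/\alpha_0\le KT/\alpha$ and $\bar\sigma\le3\sqrt{TH}$. ∎
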